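# The Cost of Near-optimality in Time-limited $\mathcal H_2$ Model Order Reduction: Exact Short-Horizon Limits for Generic Linear Systems with Quadratic Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection algorithms for time-limited $\mathcal H_2$ model order reduction leave an optimality condition unenforced and are therefore called near-optimal. This paper asks how near they are, and gives the exact answer as the horizon $\tau$ tends to zero. The system is a fixed generic linear system with quadratic outputs, the reduced order $n$ is a fixed multiple of the number of inputs, and no stability constraint is imposed.

With one input and one output, the optimal error is asymptotic to an explicit constant times $\tau^\nu$, where $\nu=n+\sqrt{2n}+O(1)$. For a linear output, $\nu=2n+\frac12$. Time-limited balanced truncation and the best fixed point of the near-optimal iteration both attain the optimal exponent, and they share a second explicit constant. The worst ratio of the two constants is $\exp(\sqrt{n/2}\,\log n+O(\sqrt n))$. For $n=2,5,9,14,\dots$, the ratio does not depend on the system. For a linear output it is asymptotic to $4^n\sqrt{(\log n)/\pi}$, and using half the horizon in the algorithms removes exactly the factor $4^n$. Finally, a non-iterative algorithm is shown to come within a factor $1+O(\tau)$ of the global optimum.

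## 1. Introduction

A linear quadratic output (LQO) system has linear dynamics and observes quadratic functions of the state, such as energies or variances. It is described by
$$
H:\quad \dot x=Ax+Bu,\qquad y_i=C_ix+x^TM_ix,\quad i=1,\dots,p,
$$
where $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$, $C_i$ is the $i$th row of $C\in\mathbb R^{p\times N}$, and $M_i=M_i^T$. A reduced-order model (ROM) $\hat H=(\hat A,\hat B,\hat C,\hat M_1,\dots,\hat M_p)$ is any real system of this form with $n<N$ states. A Petrov–Galerkin projection produces one through
$$
\hat A=(W^TV)^{-1}W^TAV,\quad \hat B=(W^TV)^{-1}W^TB,\quad \hat C=CV,\quad \hat M_i=V^TM_iV. \tag{1}
$$
Up to similarity, this ROM depends only on the ranges of $V$ and $W$. Accuracy on $[0,\tau]$ is measured by applying to $H-\hat H$ the norm of [1],
$$
\|H\|_{\mathcal H_{2,\tau}}^2=\int_0^\tau\|Ce^{At}B\|_F^2\,dt+\sum_{i=1}^p\int_0^\tau\!\!\int_0^\tau\|B^Te^{A^Tt_1}M_ie^{At_2}B\|_F^2\,dt_1dt_2 .
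$$

On the infinite horizon, balanced truncation that preserves the LQO structure was developed in [2]. There the $\mathcal H_2$ optimality conditions can be met by projection [3], a fact recently extended to bilinear dynamics [4].

On a finite horizon, time-limited balanced truncation (TLBT) was introduced in [5] and carried over to LQO systems in [6]. Upper bounds on its error for linear systems are given in [7, 8]. Optimality conditions for linear systems appear in [9, 10], and direct minimization of the error is pursued in [10, 12]. The time-limited iterative rational Krylov algorithm (TLIRKA) [9] meets the conditions only approximately. The deviations are computed in [9], and it is argued in [11] that they decay as $n$ grows.

For LQO systems, Zulfiqar, Xiao, Song, Uddin and Sreeram [1] derived four optimality conditions. They proposed the time-limited $\mathcal H_2$ near-optimal iterative algorithm (TLHNOIA), which neglects a term in the condition for $\hat A$. A small deviation in a condition does not show that the error is close to the smallest possible one, because that error may be smaller still. To our knowledge, the ratio of the two errors has not been determined for any of these algorithms, even for linear systems.

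We determine this ratio as $\tau\to0$. Such limits belong to the theory of best local approximation, in which best approximants tend to Taylor or Padé approximants under nondegeneracy assumptions [13, 14]. For a scalar linear system, our formula for the optimal error is what that theory suggests, and we claim no novelty for that case of Theorem 3.3. The convolutions of Legendre polynomials that appear in the errors of the algorithms were studied for another purpose in [15].

There are four contributions, all for generic systems, $n$ divisible by $m$, and $\tau\to0$. First, the exponent and the constant of the optimal error are found, and the global minimizer is shown to be unique. Second, TLHNOIA is shown to have an attracting fixed point, and its error and that of TLBT are computed to leading order. Third, the worst ratio to the optimum is shown to be a binomial coefficient, up to polynomial factors. Fourth, an algorithm with ratio $1+O(\tau)$ is given.

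## 2. Literature Review

This section restates the two algorithms on a rescaled time interval. For $x\in\mathbb R^N$ and $u\in L^2([0,1];\mathbb R^m)$, define
$$
\mathcal Ox=\Big(\tau^{1/2}Ce^{\tau As}x,\ \big(\tau B^Te^{\tau A^T\sigma}M_ie^{\tau As}x\big)_{i=1}^p\Big),\qquad
\mathcal Cu=\int_0^1e^{\tau As}Bu(s)\,ds .
$$
The values of $\mathcal O$ lie in $\mathcal F=L^2([0,1];\mathbb R^p)\oplus L^2([0,1]^2;\mathbb R^{pm})$. We call the two summands the linear and quadratic parts. Hats denote the same operators for a ROM. Then
$$
\|H-\hat H\|_{\mathcal H_{2,\tau}}=\|\mathcal OB-\hat{\mathcal O}\hat B\|,
$$
with the norm of $\mathcal F^m$ on the right. None of these definitions needs stability.

### 2.1. The Near-optimal Iteration (TLHNOIA) [1]

Let $\Theta$ double the quadratic part and leave the linear part unchanged. The Sylvester and Lyapunov solutions used in [1] are
$$
\tilde P_\tau=\tau\,\mathcal C\hat{\mathcal C}^*,\qquad \hat P_\tau=\tau\,\hat{\mathcal C}\hat{\mathcal C}^*,\qquad \tilde Y_\tau+2\tilde Z_\tau=\mathcal O^*\Theta\hat{\mathcal O}.
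$$
The four optimality conditions express stationarity in $\hat A$, $\hat B$, $\hat C$ and $\hat M_i$. The last two read
$$
\hat C\hat P_\tau=C\tilde P_\tau,\qquad \hat P_\tau\hat M_i\hat P_\tau=\tilde P_\tau^TM_i\tilde P_\tau. \tag{2}
$$
One step of TLHNOIA bi-orthogonalizes bases of the ranges of $\tilde P_\tau$ and $\tilde Y_\tau+2\tilde Z_\tau$, and then projects. It is thus (1) with these two ranges. When all $M_i$ vanish, it is a step of TLIRKA. Fixed points and convergence are understood up to similarity.

### 2.2. Time-limited Balanced Truncation (TLBT) [5, 6]

The time-limited Gramians are $P_\tau=\tau\,\mathcal C\mathcal C^*$ and $Q_\tau=\mathcal O^*\mathcal O$. Let $\Phi$ and $\Psi$ collect the $n$ leading right and left singular vectors of $\mathcal{OC}$. TLBT is (1) with $V=\mathcal C\Phi$ and $W=\mathcal O^*\Psi$.

## 3. Main Work

We first specify the generic class of systems. We then compute the optimal error and the errors of the two algorithms, compare them, and close the gap. Throughout, $n=mr$ with an integer $r\ge1$. Thresholds on $\tau$ and constants in estimates as $\tau\to0$ may depend on $H$ and $n$.

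### 3.1. Weights and Regular Systems

Taylor expansion gives
$$
\mathcal O=\sum_\alpha\tau^{w_\alpha}\varphi_\alpha\omega_\alpha,\qquad \varphi_\alpha=\iota_\alpha\frac{\sigma^bs^a}{b!\,a!}. \tag{3}
$$
Each index $\alpha$ specifies exponents $a,b\ge0$ and a scalar component of $\mathcal F$, with coordinate vector $\iota_\alpha$. Let $B_l$ be the $l$th column of $B$. The *rows* $\omega_\alpha$ and their *weights* $w_\alpha$ are as follows.

| Part | Row $\omega_\alpha$ | Weight $w_\alpha$ |
|---|---|---|
| linear ($b=0$) | $C_iA^a$ | $a+\frac12$ |
| quadratic | $B_l^T(A^T)^bM_iA^a$ | $a+b+1$ |

Three types of system are treated together: *general*, *linear* (all $M_i=0$) and *purely quadratic* ($C=0$). For the last two, the absent part is deleted from (3) and from the ROMs, which costs no accuracy. For the purely quadratic type we exclude the single case $p=r=1$.

List the rows as $\alpha=1,2,\dots$ by nondecreasing weight, and put
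$$
w=w_{n+1},\qquad d=\lceil w\rceil-1,\qquad \nu=r+w,\qquad \mathcal T=\{\alpha:w_\alpha=w\}.
$$
For an integer $k$, there are $pk$ linear rows and $pmk(k+1)/2$ quadratic rows of weight at most $k$. Hence
$$
\nu=\frac nm+\Big\lfloor\frac np\Big\rfloor+\frac12\quad\text{(linear type)},\qquad
\nu=\frac nm+\sqrt{\frac{2n}{mp}}+O(1)\quad\text{(other types)}. \tag{4}
$$
Taking $k=r$ in the count also shows that
$$
w\le r\quad\text{unless the type is linear.} \tag{5}
$$

Let $K=[B,AB,\dots,A^{r-1}B]$, let $\Omega$ be the matrix with rows $\omega_1,\dots,\omega_n$, and define the affine set
$$
\mathcal A=\big\{(\omega_\alpha v)_{\alpha\in\mathcal T}\;:\;v=A^rB+Kq,\ q\in\mathbb R^{n\times m},\ \omega_\alpha v=0\text{ whenever }w_\alpha<w\big\}.
$$
Its elements are arrays $c=(c_\alpha)$ of row vectors in $\mathbb R^{1\times m}$.

**Definition 3.1.** $H$ is *regular* if $G=\Omega K$ is invertible for some such listing and $0\notin\mathcal A$.

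**Proposition 3.2.** *For each type and each $N>n$, all systems outside a proper algebraic subset are regular.*

*Proof.* See Appendix A. ∎

### 3.2. The Optimal Error

Let $L_k$ be the Legendre polynomial on $[0,1]$ with $L_k(1)=1$, and set
$$
\ell_k=\frac{k!}{(2k)!}L_k=\frac{s^k}{k!}+\cdots,\qquad \gamma_k=\|\ell_k\|=\frac{k!}{(2k)!\sqrt{2k+1}} .
$$
Let $\mathcal E_n(\tau)$ be the infimum of $\|H-\hat H\|_{\mathcal H_{2,\tau}}$ over all ROMs of order $n$.

**Theorem 3.3.** *Let $H$ be regular. For small $\tau$, the infimum is attained by exactly one ROM up to similarity, and*
$$
\mathcal E_n(\tau)=\kappa_{\rm opt}\tau^\nu\big(1+O(\sqrt\tau)\big),\qquad
\kappa_{\rm opt}^2=\vartheta\min_{c\in\mathcal A}\sum_{\alpha\in\mathcal T}\gamma_b^2\gamma_{r+a}^2|c_\alpha|^2>0. \tag{6}
$$
*Here $\vartheta=2$ if $w$ is an integer, and $\vartheta=1$ otherwise.*

*Proof.* See Appendix B. ∎

The square root in (4) has a simple source. The poles of a single-input ROM can cancel $n$ Taylor coefficients. In one time variable this gains $n$ powers of $\tau$. In two variables the coefficients fill a triangle, so the gain is only about $\sqrt{2n}$.

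### 3.3. The Error of TLHNOIA and TLBT

The *normalized error* of a ROM is
$$
E=\tau^{-\nu}(\mathcal OB-\hat{\mathcal O}\hat B)\in\mathcal F^m.
$$
For $f\in\mathcal F^m$, let $\operatorname{Sym}f$ have the same linear part as $f$, with each $m\times m$ quadratic part $f_i(\sigma,s)$ replaced by $f_i(\sigma,s)+f_i(s,\sigma)^T$. Define
$$
g_{r,a}(s)=\frac{d}{ds}\int_0^s\ell_r(s-t)\ell_a(t)\,dt .
$$
Let $c^{\rm pr}$ minimize $\sum_{\alpha\in\mathcal T}\gamma_b^2\gamma_a^2|c_\alpha|^2$ over $\mathcal A$, and put
$$
E_{\rm pr}=\operatorname{Sym}\sum_{\alpha\in\mathcal T}\iota_\alpha\ell_b(\sigma)g_{r,a}(s)\,c_\alpha^{\rm pr},\qquad \kappa_{\rm pr}=\|E_{\rm pr}\|. \tag{7}
$$

**Theorem 3.4.** *Let $H$ be regular and fix $\beta>\kappa_{\rm pr}$. The following hold for small $\tau$.*

1. *TLHNOIA has exactly one fixed point with error at most $\beta\tau^\nu$. It converges to this point, with linear rate $O(\sqrt\tau)$, from every initial ROM with error at most $\beta\tau^\nu$.*
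2. *This fixed point, all iterates produced from such an initial ROM, and the TLBT model satisfy $E=E_{\rm pr}+O(\sqrt\tau)$.*

*Proof.* See Appendix C. ∎

In particular, this is the best fixed point, so no other initialization can converge to a better one.

### 3.4. Comparison with the Optimum

By Theorems 3.3 and 3.4, the error of either algorithm divided by $\mathcal E_n(\tau)$ tends to $\kappa_{\rm pr}/\kappa_{\rm opt}$. We call this number the *loss*. If TLHNOIA is started at the global optimum, it incurs the loss in its first step. Set
$$
\rho(r,d)=\frac{\|g_{r,d}\|}{\gamma_{r+d}} .
$$

**Theorem 3.5.** *Fix the type, $m$, $p$ and $n=mr$.*

1. *If $w$ is not an integer, every regular system has loss exactly $\rho(r,d)$.*
2. *In all cases, the supremum $\rho_{\max}$ of the loss over regular systems of all orders $N>n$ satisfies*
$$
\frac1{\sqrt{r+d+1}}\binom{r+d}{d}\le\rho(r,d)\le\rho_{\max}\le\sqrt2\,(2d+1)^{5/2}\binom{r+d}{d}.
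$$

*Proof.* If $w$ is not an integer, every $\alpha\in\mathcal T$ is a linear row with $a=d$. The two minimization problems then have the same solution, and part 1 follows from (6) and (7).

For part 2, put $k=r+a$. Then
$$
\frac{\gamma_r\gamma_a}{\gamma_k}=\frac{\binom{2k}{2a}}{\binom ka}\sqrt{\frac{2k+1}{(2r+1)(2a+1)}},\qquad
\binom ka^2\le\binom{2k}{2a}\le(2a+1)\binom ka^2. \tag{8}
$$
The inequalities hold because $j=a$ gives the largest term of $\binom{2k}{2a}=\sum_{j=0}^{2a}\binom kj\binom k{2a-j}$.

By Legendre expansion and Cauchy–Schwarz, a polynomial $f$ of degree $k$ satisfies $|f(0)|\le(k+1)\|f\|$. Since $|g_{r,a}(0)|=\gamma_r\gamma_a\sqrt{(2r+1)(2a+1)}$, the first inequality follows from (8).

The second inequality follows from part 1 when $w$ is not an integer. For integer $w$ it is proved in Appendix A.

For the third, note that $|L_a|\le1$ and that $L_a$ has at most $a$ monotone pieces, so $\|L_a'\|_{L^1}\le2a$. Young's inequality applied to $g_{r,a}=\ell_a(0)\ell_r+\ell_a'*\ell_r$ gives
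$$
\|g_{r,a}\|\le(2a+1)^{3/2}\gamma_a\gamma_r.
$$
The terms of the sum in (7) are mutually orthogonal, and $\operatorname{Sym}$ multiplies the norm by at most $\vartheta$. Let $c^{\rm opt}$ be the minimizer in (6). The minimality of $c^{\rm pr}$ yields
$$
\kappa_{\rm pr}\le\vartheta(2d+1)^{3/2}\gamma_r\Big(\sum_{\alpha\in\mathcal T}\gamma_a^2\gamma_b^2|c^{\rm opt}_\alpha|^2\Big)^{1/2}
\le\sqrt\vartheta\,(2d+1)^{3/2}\max_{a\le d}\frac{\gamma_r\gamma_a}{\gamma_{r+a}}\;\kappa_{\rm opt}.
$$
Now apply (8). ∎

For the general type with $m=p=1$, we have $d=\sqrt{2n}+O(1)$, and therefore
$$
\log\rho_{\max}=\sqrt{n/2}\,\log n+O(\sqrt n).
$$
Part 1 applies when $n=d(d+3)/2$. At these orders, even enforcing the three conditions for $\hat B$, $\hat C$ and $\hat M_1$ exactly leaves a binomial loss.

**Corollary 3.6.** *Let $H$ be regular of general type, with $m=p=1$ and $n=d(d+3)/2$. For small $\tau$, every ROM with the same $\hat A$ as the fixed point of Theorem 3.4 has error at least $0.45\binom{n+d}{d}\mathcal E_n(\tau)$.*

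**Corollary 3.7.** *Let $H$ be regular of linear type, with $m=p$. The loss of TLIRKA and TLBT is $\rho(r,r)$, and*
$$
\rho(r,r)\sim4^r\sqrt{\frac{\log r}{\pi}}\qquad(r\to\infty).
$$
*If the algorithms are run with horizon $\tau/2$ while the error is still measured on $[0,\tau]$, the loss is exactly $4^{-r}\rho(r,r)$.*

*Proof.* Both corollaries are proved in Appendix D. ∎

**Remark 1.** It is stated in [1] that a converged ROM satisfies three of the four conditions. That argument assumes that two specific bases, one of them $\tilde P_\tau\hat P_\tau^{-1}$, are already bi-orthogonal. The algorithm instead obtains bi-orthogonality by changing them. Appendix D shows that, in the setting of Corollary 3.6, the fixed point violates the first equation of (2).

**Remark 2.** The problem for $(\delta A,\delta^{1/2}B,C,M_i)$ on $[0,\tau]$ is a rescaling of the problem for $H$ on $[0,\delta\tau]$. The losses above are therefore approached by slow systems on any prescribed interval.

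### 3.5. Algorithm

Write $D=\partial/\partial s$ and $Jf=\int_0^sf$. The proofs show that, in the limit, the projection methods minimize the residual of a differential equation of order $r$. The optimum minimizes the $r$-fold integral of that residual, modulo integration constants. This suggests using
$$
\mathcal S=(I-\Pi_r)J^r,
$$
where $\Pi_r$ projects orthogonally onto polynomials of degree less than $r$ in $s$.

**Algorithm 1.**

1. Find $q\in\mathbb R^{n\times m}$ minimizing $\|\mathcal S\mathcal O(A^rB+Kq)\|$.
2. Let $(\hat A,\hat B)$ be the block companion pair with $[\hat B,\dots,\hat A^{r-1}\hat B]=I$ and $\hat A^r\hat B=-q$.
3. Compute $\hat C$ and $\hat M_i$ from (2).

Step 1 adapts the classical idea of fitting exponentials by repeated integration [16]. Step 3 comes from [1].

**Theorem 3.8.** *For regular $H$, the error of Algorithm 1 is $(1+O(\tau))\,\mathcal E_n(\tau)$ as $\tau\to0$.*

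*Proof.* See the end of Appendix B. ∎

## 4. Computational Aspects

Both constants depend only on the finitely many Markov parameters $\omega_\alpha A^jB$ with $w_\alpha\le w$ and $j\le r$. Each is obtained from one small constrained least-squares problem.

Step 1 of Algorithm 1 is a linear least-squares problem with $nm$ unknowns. For $j\le r$,
$$
\mathcal S\mathcal OA^jB=\tau^{-j}(I-\Pi_r)J^{r-j}\mathcal OB,
$$
so it needs only integrals of the impulse-response kernels. Step 3 needs one evaluation of $\tilde P_\tau$ and $\hat P_\tau$. Rounding errors are not analyzed here.

## 5. Illustrative Example

Take $n=2$ and
$$
A=\operatorname{diag}(-1,-2,-3),\qquad B=C^T=(1,1,1)^T,\qquad M_1=\operatorname{diag}(1,0,0).
$$
The first three rows are $C$, $B^TM_1$ and $CA$, so $\nu=\frac72$. Also $\det G=3$. The first two rows annihilate
$$
v=A^2B+\tfrac{11}3AB+\tfrac83B=(0,-\tfrac23,\tfrac23)^T,
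$$
and $CAv=-\frac23$. The system is therefore regular. Both limiting normalized errors have only a linear part:
$$
E_{\rm opt}=-\frac{L_3}{180},\qquad E_{\rm pr}=-\frac{L_3-5L_2-L_1}{180}.
$$
Hence $\mathcal E_2(\tau)\sim\tau^{7/2}/(180\sqrt7)$, and the loss is $\sqrt{115/3}$. The poles of the optimum and of the fixed point both tend to $-1$ and $-\frac83$. The loss in this example is thus unaffected by a stability constraint.

The table gives further values for regular systems with $m=p=1$. They are evaluations of the formulas, not simulations.

| Type | $n$ | $\nu$ | Loss | Loss with horizon $\tau/2$ |
|---|---|---|---|---|
| general | 2 | 3.5 | 6.19 | |
| general | 5 | 7.5 | 57.2 | |
| general | 9 | 12.5 | 714 | |
| general | 14 | 18.5 | $1.13\times10^4$ | |
| linear | 1 | 2.5 | 4.58 | 1.15 |
| linear | 2 | 4.5 | 19.6 | 1.23 |
| linear | 3 | 6.5 | 81.6 | 1.28 |

## 6. Conclusion

For regular systems and $n$ divisible by $m$, TLBT and the best fixed point of TLHNOIA attain the optimal power of $\tau$ as $\tau\to0$. They miss the optimal constant by an explicit factor, whose worst value grows faster than any power of $n$ for fixed $m$ and $p$. Two linear least-squares steps remove this factor.

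The horizon tends to zero before $n$ grows, and no uniformity in $n$ is claimed. Systems that are not regular are not covered. These include the numerical example of [1], in which $M_1B=0$.

## Appendix A

**Proof of Proposition 3.2.** Fix a listing and $k\in\{n,n+1\}$. We first construct a system of order $k$ whose first $k$ rows are independent.

Group these rows by component of $\mathcal F$. Give each group a diagonal block of $A$ whose size is the number of rows in the group. On each block let $A$ be the shift $Ae_j=e_{j+1}$, indexed from $0$, with the last vector sent to zero. All unspecified entries of $B$, $C$ and $M_i$ are zero.

For the linear group $i$, let $C_i$ be the last coordinate row of its block. The rows $C_iA^a$ of the group are then the coordinate rows of that block.

The quadratic group $(i,l)$ consists of pairs $(a,b)$ with $0\le b\le\bar b$ and $0\le a<k_b$, where each $k_b\ge1$. Put $j_b=k_0+\dots+k_b-1$, so that $j_b\ge b$. On this block set
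$$
B_l=e_0,\qquad M_i=\sum_{b=0}^{\bar b}\big(e_be_{j_b}^T+e_{j_b}e_b^T\big).
$$
The last nonzero entry of $M_ie_b$ is in position $j_b$. The row $(a,b)$ is therefore supported on this block, with last nonzero entry in position $j_b-a$. These positions are distinct, so the rows are independent.

In dimension $k$, the first $k$ columns of $[B,AB,\dots]$ are also independent for some system: take $Ae_j=e_{j+m}$ and $B=[e_0,\dots,e_{m-1}]$. The row determinant and the column determinant are thus nonzero polynomials, and so is their product.

Padding with zeros shows that the leading minors of orders $n$ and $n+1$ of the array $(\omega_\alpha A^jB)$ are nonzero polynomials for every $N>n$. Where neither vanishes, $G$ is invertible and $0\notin\mathcal A$. ∎

**Proof that $\rho_{\max}\ge\rho(r,d)$ for integer $w$.** Let $\alpha_0$ be the row $B_1^TM_1A^d$, which has weight $w$, and list it as number $n+1$. In the system just constructed with $k=n$, the matrix $\Omega$ is invertible. Moreover $\omega_{\alpha_0}=0$, because its group has $j_0=d-1$, or is empty if $d=0$.

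Perturb this system slightly so that $K$ is invertible too. Its set $\mathcal A$ is then the linear space
$$
\mathcal A_0=\{(\omega_\alpha\Omega^{-1}y)_{\alpha\in\mathcal T}:\ y\in\mathbb R^{n\times m},\ y_\alpha=0\text{ for }w_\alpha<w\}.
$$
This space has constant dimension. As the perturbation vanishes, it tends to a subspace on which $c_{\alpha_0}=0$.

Connect in parallel a system whose only nonzero kernel entry is $(t_1^{r+d}+t_2^{r+d})/(r+d)!$, in position $(1,1)$ of the first quadratic kernel. A shift of size $r+d+1$ realizes it. The numbers $\omega_\alpha A^jB$ are derivatives of the kernels at zero. Among those with $w_\alpha\le w$ and $j\le r$, only $\omega_{\alpha_0}A^rB$ changes.

The combined system is therefore regular, with $\mathcal A=c^\circ+\mathcal A_0$ for a unit array $c^\circ$ supported on $\alpha_0$. As the perturbation vanishes, both minimizers tend to $c^\circ$. Thus $\kappa_{\rm opt}\to\sqrt2\,\gamma_{r+d}$.

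By (5), $d<r$, so $g_{r,d}=\sum_{j\le d}\ell_d^{(j)}(0)J^j\ell_r$ has mean zero. Hence
$$
\kappa_{\rm pr}\to\|g_{r,d}(s)+g_{r,d}(\sigma)\|=\sqrt2\,\|g_{r,d}\|.\qquad∎
$$

## Appendix B

This appendix proves Theorems 3.3 and 3.8. Put $\varepsilon=\sqrt\tau$. A quantity is called *smooth* if it extends to $\varepsilon=0$ as a $C^\infty$ function of $\varepsilon$ and its other parameters. For functions of $(\sigma,s)$, this is meant in $C^k$ on every compact set, for every $k$.

**A splitting of $\mathcal O$.** Let $\Lambda=\operatorname{diag}(\tau^{w_\alpha})_{\alpha\le n}$ and $\bar\Lambda=\tau^w\Lambda^{-1}$. The entries of $\bar\Lambda$ are polynomials in $\varepsilon$. For $K'$ near $K$, put $X=K'(\Omega K')^{-1}$. Since $\Omega X=I$, equation (3) gives
$$
\mathcal O=\mathcal Y\Lambda\Omega+\tau^w\mathcal Z,\qquad \mathcal ZX=0, \tag{9}
$$
where
$$
\mathcal Y=[\varphi_1,\dots,\varphi_n]+\sum_{\alpha>n}\tau^{w_\alpha-w}\varphi_\alpha\omega_\alpha X\bar\Lambda,\qquad
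\mathcal Z=\sum_{\alpha>n}\tau^{w_\alpha-w}\varphi_\alpha\omega_\alpha(I-X\Omega).
$$
Both are smooth in $(K',\varepsilon)$. Let $\mathcal Y_0$ and $\mathcal Z_0$ be their values at $(K,0)$. Column $\alpha$ of $\mathcal Y_0$ is $\varphi_\alpha$ plus monomials of the same weight with index above $n$. In particular, $\mathcal Y_0$ is injective. We take $K'=K$ except in Lemma C.1.

**Coordinates for ROMs.** Consider a ROM for which $\hat K=[\hat B,\dots,\hat A^{r-1}\hat B]$ is invertible, and choose its basis so that $\hat K=I$. The pair $(\hat A,\hat B)$ is then determined by $q=-\hat A^r\hat B$, with $m\times m$ blocks $q_0,\dots,q_{r-1}$.

Put $v=A^rB+Kq$ and $\zeta=\bar\Lambda^{-1}\Omega v$. Equivalently,
$$
q=G^{-1}(\bar\Lambda\zeta-\Omega A^rB).
$$
Define $\mathcal D_qf=D^rf+\sum_{j<r}\tau^{r-j}(D^jf)\,q_j$. From $D\mathcal O=\tau\mathcal OA$ and its analogue for the ROM, we get $\mathcal D_q(\hat{\mathcal O}\hat B)=0$ and
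$$
\mathcal D_qE=R,\qquad R:=\tau^{-w}\mathcal Ov=\mathcal Y\zeta+\mathcal ZA^rB. \tag{10}
$$
For $\alpha\le n$, the row $\zeta_\alpha$ is the coefficient of $\varphi_\alpha$ in $R$.

Let $\eta$ be the part of the Taylor series of $E$ that has degree less than $r$ in each variable. The corresponding Taylor coefficients of $\hat{\mathcal O}\hat B$ are nonzero multiples of the blocks of $\hat C$ and $\hat M_i$. Thus $\eta$ determines these matrices. It is arbitrary apart from the symmetry $\eta_i(\sigma,s)=\eta_i(s,\sigma)^T$.

For each $\tau>0$, the vector $\xi=(\zeta,\eta)$ therefore parametrizes these ROMs bijectively up to similarity.

**Lemma B.1.** *$E$ is smooth in $(\xi,\varepsilon)$. At $\varepsilon=0$ it equals $\eta+\operatorname{Sym}J^rR$, which is an injective affine function of $\xi$. There $R$ ranges over*
$$
\mathcal R=\Big\{\sum_{w_\alpha<w}\varphi_\alpha\zeta_\alpha+\sum_{\alpha\in\mathcal T}\varphi_\alpha c_\alpha\;:\;\zeta_\alpha\text{ arbitrary},\ c\in\mathcal A\Big\}.
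$$

*Proof.* Equation (10) is a linear differential equation in $s$ with smooth coefficients and right-hand side. For the linear part, its initial data are given by $\eta$.

For a quadratic part, apply $\partial_\sigma^k$ at $\sigma=0$, with $k<r$. This determines $\partial_\sigma^kE_i(0,s)$ smoothly from $\eta$. By the symmetry of $E_i$, these functions supply the initial data $\partial_s^kE_i(\sigma,0)$. Solving (10) again determines $E_i$ smoothly.

At $\varepsilon=0$ we have $\mathcal D_q=D^r$. By (5), $R$ then has degree less than $r$ in $\sigma$. So $\eta+\operatorname{Sym}J^rR$ satisfies the equation, is symmetric, and has the right initial data. The map is injective because $\eta$ is read from $E$ and $\zeta$ from $D^rE$.

Finally, at $\varepsilon=0$ the matrix $\bar\Lambda$ projects onto the indices of weight $w$. So $v$ ranges over exactly the matrices in the definition of $\mathcal A$, and does not depend on the $\zeta_\alpha$ with $w_\alpha<w$. This gives $\mathcal R$. ∎

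The next lemma makes the analysis global. In particular, it excludes competitors whose poles escape to infinity.

**Lemma B.2.** *For each $\beta$ there is a ball such that, for small $\tau$, every ROM with $\|E\|\le\beta$ has invertible $\hat K$ and coordinates $\xi$ in that ball.*

*Proof.* Fix $\chi\in C_c^\infty(0,1)$ with integral $1$. For $\alpha\le n$ define
$$
\delta_\alpha f=\iint\chi(\sigma)\chi(s)\,\partial_\sigma^b\partial_s^a(\iota_\alpha^Tf)\,d\sigma\,ds.
$$
Integration by parts shows that every $\delta_\alpha D^j$ is bounded on $L^2$.

Let $\Omega_\tau$ and $\hat\Omega_\tau$ have rows $\tau^{-w_\alpha}\delta_\alpha\mathcal O$ and $\tau^{-w_\alpha}\delta_\alpha\hat{\mathcal O}$. Then $\Omega_\tau=\Omega+O(\tau)$, and for $j\le r$,
$$
\Omega_\tau A^jB-\hat\Omega_\tau\hat A^j\hat B=\big(\tau^{\nu-w_\alpha-j}\delta_\alpha D^jE\big)_{\alpha\le n}=O(\tau^{r-j}).
$$
Hence $\hat\Omega_\tau\hat K=G+O(\tau)$, so $\hat K$ is invertible. Also $q=-(\hat\Omega_\tau\hat K)^{-1}\hat\Omega_\tau\hat A^r\hat B$ is bounded.

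It follows that $\delta_\alpha R=\delta_\alpha\mathcal D_qE$ is bounded. The matrix $(\delta_\alpha\mathcal Y_0)_{\alpha\le n}$ is unit upper triangular, so (10) bounds $\zeta$.

Lastly, $E$ is affine in $\eta$. Its dependence on $\eta$ tends to the inclusion $\eta\mapsto\eta$, uniformly for bounded $\zeta$. This bounds $\eta$. ∎

**Proof of Theorem 3.3.** We first minimize $\|E\|$ at $\varepsilon=0$. By Lemma B.1,
$$
E\in\operatorname{Sym}\sum_{\alpha\in\mathcal T}J^r\varphi_\alpha c_\alpha+\mathcal N,
$$
where $c\in\mathcal A$ and the element of $\mathcal N$ can be chosen independently. Here $\mathcal N$ is the space of symmetric polynomials built from

- the powers $s^k$ with $k+\frac12<\nu$, in the linear part;
- the monomials $\sigma^js^k$ with $\max(j,k)<r$ or $j+k+1<\nu$, in the quadratic part.

These sets of exponents are closed under lowering an exponent. For $\alpha\in\mathcal T$, they omit $(b,r+a)$ but contain all pairs below it. The component of $E$ orthogonal to $\mathcal N$ is therefore
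$$
\operatorname{Sym}\sum_{\alpha\in\mathcal T}\iota_\alpha\ell_b(\sigma)\ell_{r+a}(s)\,c_\alpha. \tag{11}
$$
Since $b<r$, the terms and their reflections are mutually orthogonal. The minimum is thus $\kappa_{\rm opt}$, which is positive because $0\notin\mathcal A$. Denote the minimizer by $E_{\rm opt}$ and its coordinates by $\xi_{\rm opt}=(\zeta_{\rm opt},\eta_{\rm opt})$.

Take the closed ball of Lemma B.2 for $\beta=\kappa_{\rm opt}+1$, enlarged to contain $\xi_{\rm opt}$ in its interior. On this ball, $\|E\|^2$ is within $O(\varepsilon)$, in $C^2$, of a strictly convex quadratic. It therefore has a unique minimizer $\xi_{\rm opt}+O(\varepsilon)$, with value $\kappa_{\rm opt}^2+O(\varepsilon)$. Every ROM not represented in the ball has $\|E\|>\beta$. ∎

**Proof of Theorem 3.8.** Step 1 minimizes $\|\mathcal S(\mathcal Y\zeta+\mathcal ZA^rB)\|$. Since $D^r\mathcal S=I$, the map $\mathcal S\mathcal Y_0$ is injective. The minimizer $\zeta(\varepsilon)$ is therefore unique and smooth.

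Now $\mathcal S\varphi_\alpha$ equals $\iota_\alpha\ell_b(\sigma)\ell_{r+a}(s)$ plus such terms for indices of smaller weight. The minimizer over $\mathcal R$ thus satisfies
$$
\mathcal SR=\sum_{\alpha\in\mathcal T}\iota_\alpha\ell_b(\sigma)\ell_{r+a}(s)\,c_\alpha^{\rm opt}.
$$
By (11), $R=D^rE_{\rm opt}$, so $\zeta(0)=\zeta_{\rm opt}$.

Equations (2) are the normal equations for minimizing over $\eta$. The error after Step 3 is therefore at most the error at $(\zeta(\varepsilon),\eta_{\rm opt})$. This point is within $O(\varepsilon)$ of the exact minimizer, where the gradient vanishes. Hence $\|E\|^2$ exceeds its minimum by $O(\varepsilon^2)$. ∎

## Appendix C

This appendix proves Theorem 3.4. Let
$$
\Delta=\operatorname{diag}(I_m,\tau I_m,\dots,\tau^{r-1}I_m),\qquad \Phi_0(s)=\Big[I_m,\ sI_m,\ \dots,\ \frac{s^{r-1}}{(r-1)!}I_m\Big].
$$
Expanding the exponential gives
$$
\mathcal C=K\Delta\Phi_0^*+\tau^r\mathcal C_1,\qquad \mathcal C_1u=\sum_{k\ge r}\tau^{k-r}A^kB\int_0^1\frac{s^k}{k!}u(s)\,ds. \tag{12}
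$$

**Lemma C.1.** *Let $\Psi_0:\mathbb R^n\to\mathcal F$ have the same range as $\mathcal Y_0$. For $(\Phi,\Psi)$ near $(\Phi_0,\Psi_0)$ in $L^2$ and small $\tau>0$, the projection (1) with $V=\mathcal C\Phi$ and $W=\mathcal O^*\Psi$ is well defined. Its normalized error is smooth in $(\Phi,\Psi,\varepsilon)$ and equals $E_{\rm pr}$ at $(\Phi_0,\Psi_0,0)$.*

*Proof.* Arrows denote values of smooth quantities at $(\Phi_0,\Psi_0,0)$.

*The trial space.* Replace $\Phi$ by $\Phi(\Phi_0^*\Phi)^{-1}$, which has the same range. Then $V=K\Delta+\tau^r\mathcal C_1\Phi$, so $K'=V\Delta^{-1}\to K$.

Put $\mu_j=\ell_r^{(j)}(0)$, so that $\mu_r=1$. In the limit, $\ell_r=\sum_j\mu_js^j/j!$ is orthogonal to the entries of $\Phi$. Hence $\mathcal C_1\Phi\to-A^rB[\mu_0I,\dots,\mu_{r-1}I]$. Using $[B,\tau AK\Delta]=[K\Delta,\tau^rA^rB]$, we obtain
$$
[B,\tau AV]=[V,0]+\tau^rU,\qquad U\to A^rB[\mu_0I,\dots,\mu_rI]. \tag{13}
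$$

*The projector.* Use (9) with this $K'$. The matrix $W^TX=\Psi^*\mathcal Y\Lambda$ is invertible, so $\Pi=V(W^TV)^{-1}W^T$ exists. Moreover,
$$
\Pi=X\big(\Omega+\bar\Lambda(\Psi^*\mathcal Y)^{-1}\Psi^*\mathcal Z\big),\qquad
\mathcal O(I-\Pi)=\tau^w\big(I-\mathcal Y(\Psi^*\mathcal Y)^{-1}\Psi^*\big)\mathcal Z .
$$
In particular, $\Pi$ is smooth. By (13),
$$
[\hat B,\tau\hat A]=[I,0]+\tau^r\Delta^{-1}(\Omega K')^{-1}\Omega\Pi U\to[I,0].
$$
Consequently $\hat x(s):=e^{\tau\hat As}\hat B\to\Phi_0(s)^T$.

*The defects.* Put
$$
[F_0,F_1]=[B,\tau AV]-V[\hat B,\tau\hat A]=\tau^r(I-\Pi)U.
$$
In the limit, $\mathcal Y(\Psi^*\mathcal Y)^{-1}\Psi^*$ is the orthogonal projector onto the range of $\mathcal Y_0$. Therefore
$$
\tau^{-\nu}\mathcal O[F_0,F_1]\to R_{\rm pr}[\mu_0I,\dots,\mu_rI],
$$
where $R_{\rm pr}$ is the element of least norm in $\mathcal R$. By Lemma B.1,
$$
R_{\rm pr}=\sum_{\alpha\in\mathcal T}\iota_\alpha\ell_b(\sigma)\ell_a(s)\,c_\alpha^{\rm pr}.
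$$

*The error.* The function $z(s)=e^{\tau As}B-V\hat x(s)$ solves $z'=\tau Az+F_1\hat x$ with $z(0)=F_0$. So $\tau^{-r}z$ is smooth. Variation of constants gives
$$
f:=\Big(\tau^{1/2}Cz(s),\ \big(\tau B^Te^{\tau A^T\sigma}M_iz(s)\big)_i\Big)=\mathcal OF_0+(\mathcal OF_1)*\hat x,
$$
with convolution in $s$. Convolution with $s^j/j!$ is $J^{j+1}$, so
$$
\tau^{-\nu}f\to\sum_{j=0}^r\mu_jJ^jR_{\rm pr}=D(\ell_r*R_{\rm pr}).
$$
Since $\hat C=CV$ and $\hat M_i=V^TM_iV$,
$$
\tau^\nu E=\operatorname{Sym}f-\big(0,\ (\tau z(\sigma)^TM_iz(s))_i\big).
$$
The last term is absent for the linear type. Otherwise it is $\tau^{2r+1}$ times a smooth function, and $2r+1>\nu$ by (5). Thus $E$ is smooth and $E\to E_{\rm pr}$. ∎

**TLHNOIA.** Let the current ROM have coordinates $\xi$ in a fixed closed ball. The next ROM is the projection of Lemma C.1 with
$$
\Phi=\hat{\mathcal C}^*\Delta^{-1},\qquad \Psi=\Theta\hat{\mathcal O}G^{-1}\Lambda^{-1}.
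$$
Equation (12) for the ROM shows that $\Phi$ is smooth in $(\xi,\varepsilon)$, with limit $\Phi_0$. From $\hat{\mathcal O}\hat A^j\hat B=\mathcal OA^jB-\tau^{\nu-j}D^jE$ we get
$$
\Psi=\Theta\Big(\mathcal Y-\tau\,[\tau^{r-1}E,\ \tau^{r-2}DE,\ \dots,\ D^{r-1}E]\,G^{-1}\bar\Lambda\Big).
$$
This is smooth, with limit $\Theta\mathcal Y_0$. Each column of $\mathcal Y_0$ has a single weight, so it lies entirely in the linear part or in the quadratic part. Hence $\Theta\mathcal Y_0$ has the same range as $\mathcal Y_0$.

By Lemma C.1, the next normalized error $E^+$ is smooth in $(\xi,\varepsilon)$. At $\varepsilon=0$ it equals $E_{\rm pr}$ for every $\xi$.

By Lemma B.2, the next ROM has coordinates $\xi^+=(\zeta^+,\eta^+)$. Here $\eta^+$ is a truncation of the Taylor series of $E^+$, and $\zeta^+_\alpha$ is the coefficient of $\varphi_\alpha$ in $\mathcal D_{q^+}E^+$. Since $q^+$ is affine in $\zeta^+$, this is a linear system for $\zeta^+$ with smooth data and matrix $I+O(\tau)$. So $\xi^+$ is smooth in $(\xi,\varepsilon)$. At $\varepsilon=0$ it is a constant $\xi_{\rm pr}$ determined by $E_{\rm pr}$.

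Choose the ball to contain that of Lemma B.2 and to have $\xi_{\rm pr}$ in its interior. For small $\varepsilon$, the map $\xi\mapsto\xi^+$ sends the ball into itself and has Lipschitz constant $O(\varepsilon)$. The contraction principle proves all the assertions about TLHNOIA.

**TLBT.** By (9) and (12),
$$
\mathcal{OC}=\mathcal Y\Lambda G\Delta\big(\Phi_0^*+\tau^r\Delta^{-1}G^{-1}\Omega\,\mathcal C_1\big)+\tau^\nu\mathcal Z\mathcal C_1 .
$$
The bracket equals $\Phi_0^*+O(\tau)$. The first term thus has rank $n$, and its $n$th singular value is at least a constant times $\tau^{\nu-1}$. The second term is $O(\tau^\nu)$.

The $n$ leading left and right singular vectors therefore lie within $O(\tau)$ of the ranges of $\mathcal Y$ and $\Phi_0$, respectively. Their spans have bases $\mathcal Y_0+O(\varepsilon)$ and $\Phi_0+O(\varepsilon)$. Lemma C.1 now gives $E=E_{\rm pr}+O(\varepsilon)$. ∎

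## Appendix D

We use the standard formulas
$$
L_k^{(j)}(0)=(-1)^{k-j}\frac{(k+j)!}{(k-j)!\,j!},\qquad JL_k=\frac{L_{k+1}-L_{k-1}}{4k+2}\quad(k\ge1). \tag{14}
$$
Put $\tilde g_{r,d}=D(L_r*L_d)=\sum_{j\le d}L_d^{(j)}(0)J^jL_r$. With $k=r+d$,
$$
\frac{g_{r,d}}{\gamma_k}=\frac{\binom{2k}{2d}}{\binom kd}\sqrt{2k+1}\;\tilde g_{r,d}. \tag{15}
$$

**Proof of Corollary 3.6 and Remark 1.** Here $r=n$, and $E_{\rm pr}=c\,g_{n,d}$ lies in the linear part, with $\kappa_{\rm opt}=|c|\gamma_{n+d}$.

By Cayley–Hamilton, the linear kernel of every ROM with the given $\hat A$ lies in $\ker\mathcal D_q$. This space has a basis converging to $1,s,\dots,s^{n-1}$. The normalized error is therefore at least the norm of the component of $c\,g_{n,d}$ along $L_n$, minus $o(1)$.

Consider the coefficient of $L_n$ in $J^jL_n$ for $j\le d$. By (14), it vanishes for odd $j$. For even $j$, it is a signed sum of at most $2^j$ products of $j$ factors, each at most $1/(4n-2d+2)$. Its modulus is thus at most $(2n-d+1)^{-j}=(d+1)^{-2j}$.

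Also $|L_d^{(j)}(0)|\le(d(d+1))^j/j!$. The coefficient of $L_n$ in $\tilde g_{n,d}$ therefore has modulus at least
$$
1-\sum_{i\ge1}\frac1{(2i)!}=2-\cosh1>0.456 .
$$
The corollary follows from (15), (8) and $\|L_n\|=(2n+1)^{-1/2}$.

The coefficient of $L_{n-d}$ comes only from $j=d$ and is nonzero. For small $\tau$, the linear error kernel of the fixed point is thus not orthogonal to $\ker\mathcal D_q$. That orthogonality is the first equation of (2). ∎

**Proof of Corollary 3.7.** Here $d=r$ and $\nu=2r+\frac12$. We first show that
$$
\tilde g_{r,r}(s)=L_r\big((1-s)^2\big). \tag{16}
$$
This is a form of a classical formula for the square of a spherical Bessel function. We include a proof.

Let $\lambda=r(r+1)$ and $y(z)=\sum_jL_r^{(j)}(0)z^{-j}$. By (14), $y''+y'=\lambda y/z^2$. Hence $S=y^2$ satisfies
$$
S'''+3S''+2S'=4\lambda\Big(\frac{S+S'}{z^2}-\frac S{z^3}\Big).
$$
The coefficients of $S=\sum_jx_jz^{-j}$ are $x_j=\tilde g_{r,r}^{(j)}(0)$. They satisfy $x_0=1$ and, for $j\ge-1$,
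$$
2(j+2)x_{j+2}=\big(3(j+1)(j+2)-4\lambda\big)x_{j+1}+(j+1)\big(4\lambda-j(j+2)\big)x_j .
$$
By Legendre's equation, $f(s)=L_r((1-s)^2)$ satisfies
$$
\big(s(1-s)(2-s)f'\big)'+4\lambda(1-s)f=0,\qquad f(0)=1.
$$
Differentiating $j+1$ times at $0$ gives the same recurrence. This proves (16).

Let $P_r$ be the Legendre polynomial on $[-1,1]$. By (16),
$$
\|\tilde g_{r,r}\|^2=\frac12\int_0^\pi P_r(\cos t)^2\sin(t/2)\,dt.
$$
Uniformly for $1/r\le t\le\pi-1/r$, we have [17, Theorem 8.21.13]
$$
P_r(\cos t)=\sqrt{\frac2{\pi r\sin t}}\Big(\cos\big((r+\tfrac12)t-\tfrac\pi4\big)+O\big((r\sin t)^{-1}\big)\Big).
$$
After squaring, the non-oscillating term contributes
$$
\frac1{4\pi r}\int_{1/r}^{\pi-1/r}\frac{dt}{\cos(t/2)}=\frac{\log r+O(1)}{2\pi r}.
$$
The oscillating term contributes $O(1/r)$ by the second mean value theorem. The remainder and the two end intervals also contribute $O(1/r)$. Together with (15) and $\binom{4r}{2r}/\binom{2r}r\sim4^r/\sqrt2$, this gives the asymptotics of $\rho(r,r)$.

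Finally, run the algorithms with horizon $\tau/2$. The interval $[0,\tau]$ then corresponds to $s\in[0,2]$, where the normalized error still converges by Lemma C.1. By (16), $g_{r,r}$ is symmetric about $s=1$. The error is therefore asymptotic to
$$
(\tau/2)^{2r+1/2}\sqrt2\,\kappa_{\rm pr}=4^{-r}\kappa_{\rm pr}\tau^\nu.\qquad∎
$$
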